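# An Exponential Depth Law for Generalization in Wide Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that depth can reduce the generalization error of a wide neural network exponentially, and we identify the exact rate. We study residual networks of width $m$ whose blocks have $H$ hidden layers, with independent Gaussian weights at the usual variance-preserving scale and with GELU, SiLU or squared-ReLU activation. The learner returns a random network among those that fit $n$ training examples. If the target is a Boolean circuit with no more gates than the network has blocks, then under every input distribution the generalization error and the algorithmic transport cost are at most $(1+m\eta^H)/n$, up to a factor polynomial in the input dimension and the number of blocks. Here $\eta<1$ is an explicit constant of the activation. Thus blocks of depth $O(\log m)$ remove all dependence on the width. For parity and sufficiently wide networks, we prove a lower bound with the same factor $m\eta^H/n$. It rests on a new infinite-width limit at logarithmic depth, in which the covariance of the network remains random.

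## 1 Introduction

The population risk of a learning algorithm is its empirical risk plus its generalization error. A heavily over-parameterized network makes the first term zero, so its success depends on the second. Zhang, Liu and Tao (2018) bounded that term by the *algorithmic transport cost*, which measures how far one example moves the law of the output. They also proposed an explanation of why deep networks do not overfit: each layer should multiply the generalization error by a constant smaller than one. Their theorem to this effect does not hold as stated (Remark 1), but it leaves a basic question. Is there a natural learner whose generalization error falls exponentially with depth while it continues to fit the data, and what determines the rate?

We answer this question for the random interpolator, that is, a Gaussian network conditioned to fit the sample. The usual theory of wide networks suggests a negative answer. At fixed depth they approach Gaussian processes, and at critical initialization the corrections are governed by the ratio of depth to width. We show that for a class of activations in common use, the governing quantity is instead the *effective width* $m\eta^H$. Our contributions have four parts.

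- We prove a non-asymptotic, distribution-free upper bound for all Boolean circuits (Theorem 1). The width and the block depth enter the bound only through $m\eta^H$. For squared ReLU, $\eta=1/4$.
- We find the limit of the network as $m,H\to\infty$ with the effective width fixed (Theorem 2). It is an explicit deep Gaussian process, although no hidden layer is narrow.
- We prove that a number of examples proportional to the effective width is necessary for parity, up to logarithms of the number of blocks (Theorem 3).
- We deduce a two-sided exponential law for the generalization error and the transport cost (Theorem 4).

The mechanism is expansion. Each layer multiplies small deviations in the squared norm of its input by $\eta^{-1/2}$. The norm therefore acts as a single neuron, which an exponentially small displacement of the weights can control.

Section 2 discusses related work, and Section 3 defines the model. Section 4 proves the upper bound. Section 5 derives the limit and the lower bound. Section 6 combines them, and Section 7 concludes.

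## 2 Related Works

### 2.1 Transport and Information Bounds

Xu and Raginsky (2017) bound generalization by mutual information. Zhang, Liu and Tao (2018) and Rodríguez-Gálvez et al. (2021) give Wasserstein bounds. He and Goldfeld (2025) apply strong data processing inequalities to networks with noisy layers. These results are upper bounds. We compute the dependence on depth from both sides, for a learner with zero training error.

### 2.2 Typical Interpolating Networks

Valle-Pérez et al. (2019) and Mingard et al. (2025) argue that random networks favor simple functions. Buzaglo et al. (2024) prove that random interpolators learn narrow teachers; see also Madhow and Wang (2026). Their sample bounds grow at least linearly with the student's width.

The closest work on the role of depth is Alexander et al. (2025). In matrix factorization, they show that random interpolators deteriorate with width and, for linear activation, improve with depth. Our results cover nonlinear networks and arbitrary circuits, and they give the rate at which depth offsets width.

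### 2.3 Wide Networks and Unstable Equilibria

Gaussian process limits are due to Neal (1996), Lee et al. (2018) and Matthews et al. (2018). We use the variance and correlation maps of Poole et al. (2016) and Daniely et al. (2016). Roberts, Yaida and Hanin (2022) develop the depth-to-width expansion and discuss the instability of the variance map for GELU and SiLU. Bayesian inference at large depth is analyzed by Hanin and Zlokapa (2023) for linear networks and by Hanin and Jiang (2026) for shaped networks. Vaintrob and Hänni (2026) study width-robust learning under a different, mean-field, scaling. Agrawal et al. (2020) obtain deep Gaussian processes by inserting narrow layers.

We borrow two ideas from dynamics. Small noise at an unstable equilibrium produces a random limit after logarithmic time (Barbour, Chigansky and Klebaner, 2016). Instability also makes trajectories cheap to steer (Shinbrot et al., 1990). Our lower bound ends with the polynomial argument of Aspnes et al. (1994).

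## 3 Problem Setup

Inputs are drawn from a distribution $D$ on $\{\pm1\}^d$ and labeled by a target $f:\{\pm1\}^d\to\{\pm1\}$. The sample $S_n$ consists of $n$ independent examples, and the loss is the 0–1 loss. Circuits consist of two-input NAND gates.

We write $g$ for a standard normal variable, $|v|$ for the Euclidean norm, and $\mathsf N(v)=v/|v|$. Unless stated otherwise, the constants $c,C>0$ depend only on the activation and may change from line to line.

**Definition 1 (Expanding Activation).** Let $\phi$ be continuously differentiable, with $\phi(0)=0$ and $|\phi'(t)|\le C(1+|t|)$. Put $V(q)=\mathbb E\,\phi(\sqrt q\,g)^2$. We call $\phi$ *expanding* if

1. $V(1)=1$, the ratio $V(q)/q$ is strictly increasing, and $\lambda:=V'(1)>1$;
2. $\mathbb E[g\,\phi(g)^2]>0$, and $\mathbb E\,\phi(\sqrt q\,g)^4\le CV(q)^2$ for all $q>0$.

We set $\eta=\lambda^{-2}$.

GELU, SiLU and squared ReLU are expanding once they are scaled so that $V(1)=1$. The first two have the form $t\sigma(t)$ with $\sigma'>0$ and $\sigma(t)+\sigma(-t)=1$. Hence
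$$\frac{\phi(t)^2+\phi(-t)^2}{t^2}\ \propto\ \tfrac12+2\big(\sigma(t)-\tfrac12\big)^2$$
has positive derivative for $t>0$, which gives condition 1. Condition 2 follows from $0<\sigma(-t)<\frac12<\sigma(t)<1$ for $t>0$. For squared ReLU both conditions are immediate, and $V(q)=q^2$. ReLU has $\lambda=1$ and is not expanding. From now on $\phi$ is expanding.

**Definition 2 (Network).** The network has width $m$ and $T$ blocks of depth $H$. Put $v_0=x/\sqrt d$ and $h_0=\mathsf N(A_0v_0+b_0)\in\mathbb R^m$. For $t=1,\dots,T$, let
$$v_{t,0}=\mathsf N(h_{t-1}),\qquad v_{t,j}=\frac{\phi(G_{t,j}v_{t,j-1})}{\sqrt m}\quad(1\le j\le H),$$
$$v_t=v_{t,H},\qquad h_t=h_{t-1}+\mathsf N(A_tv_t+b_t).$$
The output is $f_W(x)=\operatorname{sign}\langle w,h_T\rangle$. The matrices $G_{t,j}$ and $A_t$, $t\ge1$, are $m\times m$. Under the prior $\pi$, all entries of $W=(A_t,b_t,G_{t,j},w)$ are independent standard normals.

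In the usual units, this is a residual network with weights of variance $1/m$ and RMS normalization at both ends of each branch. We write $\pi(f)=\pi\{W:f_W=f\}$.

**Definition 3 (Random Interpolator).** The learner draws $W$ from $\pi$ conditioned on $f_W$ fitting $S_n$.

Its empirical risk is zero, so its expected generalization error is $\mathrm{gen}_n(D)=\mathbb E R(W)$, where $R$ is the population risk. Give the Boolean functions the discrete metric. The algorithmic transport cost is then
$$\mathrm{Opt}_n(D)=\mathbb E_z\,\mathbb{TV}(P_{f_W},P_{f_W|z}),$$
where $z$ is one training example. The loss is 1-Lipschitz in this metric, so Theorem 1 of Zhang, Liu and Tao gives $\mathrm{gen}_n\le\mathrm{Opt}_n$.

**Remark 1.** The depth bound in Theorem 7 of that paper is proportional to the diameter of the output layer's parameter set. It vanishes when that layer is frozen, although the hidden layers can still overfit. The proof conditions on the trained hidden weights, after which the sample need no longer be i.i.d. from $D$. We do not use that result.

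## 4 Generalization Guarantees via Transport of the Weights

We first reduce the problem to a lower bound on $\pi(f)$. The risk bound in the next lemma is standard; see Buzaglo et al. (2024).

**Lemma 1.** If $\log(1/\pi(f))\le\Lambda$, then for every $D$ and $n\ge2$,
$$\mathbb P\{R(W)>\epsilon\}\le e^{\Lambda-n\epsilon},\qquad \mathrm{gen}_n\le\frac{\Lambda+1}{n},\qquad \mathrm{Opt}_n\le\frac{2(\Lambda+1)}{n-1}.$$

*Proof.* The conditioning event has prior mass at least $\pi(f)$. A fixed network of risk above $\epsilon$ fits the sample with probability at most $e^{-n\epsilon}$. Fubini's theorem gives the first bound, and integration gives the second.

Adding an example $z$ to $S_{n-1}$ conditions the posterior on being correct at $z$. In total variation, this moves the posterior by its probability of error at $z$. Let $P'$ be the law of the output on $n-1$ examples. By convexity, both $\mathbb E_z\mathbb{TV}(P_{f_W|z},P')$ and $\mathbb{TV}(P_{f_W},P')$ are at most $\mathrm{gen}_{n-1}$. ∎

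Next we show that $h_t$ stores the block outputs in almost orthogonal directions. Put
$$J_t=[A_t,\ b_t]/\sqrt m,\qquad y_t(x)=\mathsf N\big((v_t(x),1)\big),$$
so that $h_t=\sum_{i\le t}\mathsf N(J_iy_i)$.

**Lemma 2.** Suppose each $J_t$ has its prior law and is independent of $(y_0,\dots,y_t,J_0,\dots,J_{t-1})$. Let $p\ge1$ and $\tau=\sqrt{(p+d+\log T)/m}\le c$. With probability at least $1-e^{-p}$, for all $x,x'$ and $i\le t\le T$,
$$\langle h_t(x),h_t(x')\rangle=\sum_{j\le t}\langle y_j(x),y_j(x')\rangle+O((t+1)^2\tau),$$
$$\langle J_ie,h_t(x)\rangle=\langle e,y_i(x)\rangle+O((t+1)\tau).$$
Here $e$ is the last coordinate vector, or any coordinate vector if $i=0$.

*Proof.* At most $2^d+d+1$ unit vectors are involved at each index. For two of them at index $i$, chi-square concentration and polarization give $\langle J_iy,J_iy'\rangle=\langle y,y'\rangle+O(\tau)$. For $i'<i$, the product $\langle J_iy,J_{i'}y'\rangle$ is conditionally a centered normal of variance $|J_{i'}y'|^2/m$, so it is $O(\tau)$. Take a union bound over all pairs and expand $h_t$. ∎

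The key step is that a block turns an exponentially small bias into a bit.

**Lemma 3.** There is a constant $C_1$ with the following property. Let $p\ge1$, $m\ge Cp^3$ and $C\le H\le m$, and put
$$\epsilon=C_1\big(\lambda^{-H}+\sqrt{p/m}\big).$$
Feed a unit vector to a block, and add $\beta$ to every pre-activation of its first layer, where $\epsilon/2\le|\beta|\le4\epsilon$. With probability at least $1-Ce^{-p}$, the output $v$ of its last hidden layer satisfies
$$\Big|1-\frac{2}{\sqrt{1+|v|^2}}-\operatorname{sign}\beta\Big|\le0.02 .$$

*Proof.* We use the following sub-Weibull inequality (Kuchibhotla and Chakrabortty, 2022, Theorem 3.1). If the $X_i$ are i.i.d. with $|X_i|\le C(1+g_i^4)$, then
$$\mathbb P\Big\{\Big|\frac1m\sum_{i\le m}X_i-\mathbb EX_1\Big|>C\sqrt{r/m}\Big\}\le2e^{-r}\qquad(1\le r\le m^{1/3}).\tag{1}$$

Let $q_j$ be the squared norm at layer $j$. It is a Markov chain, which we continue beyond layer $H$:
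$$q_{j+1}=\frac1m\sum_{i\le m}\phi(\sqrt{q_j}\,g_i)^2=V(q_j)+e_{j+1}.$$
Put $\delta_j=\operatorname{sign}(\beta)(q_j-1)$. We have
$$\mathbb Eq_1=\mathbb E\big[\phi(g)^2e^{\beta g-\beta^2/2}\big]=1+\beta\,\mathbb E[g\phi(g)^2]+O(\beta^2).$$
We choose $C_1$ large, and then the lower bounds on $H$ and $m$ so that $\epsilon$ is small. By (1), $\delta_1\ge c\epsilon$ except with probability $2e^{-p}$.

Fix a small constant $c_0$, and let $j_*$ be the first $j$ with $|\delta_j|>c_0$. By (1), except with probability $Ce^{-p}$, we have $|e_j|\le C\sqrt{(p+j)/m}$ for $2\le j\le\min(j_*,C\log m)$. For $j<j_*$,
$$\delta_{j+1}\ge\lambda\delta_j-C\delta_j^2-|e_{j+1}|.\tag{2}$$
Induction gives $\delta_{j+1}\ge\frac{1+\lambda}2\delta_j$. In particular $j_*\le C\log m$, and
$$\sum_{j<j_*}\delta_j\le Cc_0,\qquad\sum_{j<j_*}\frac{|e_{j+1}|}{\delta_j}\le \frac C{C_1}.$$
Dividing (2) by $\delta_j$ and multiplying over $j$ now gives $\delta_j\ge\frac12\lambda^{j-1}\delta_1$ for $j\le j_*$. Therefore
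$$j_*\le H-\log_\lambda C_1+C,$$
with $C$ independent of $C_1$.

It remains to follow the chain after $j_*$. If $q_j\le1-c_0$, then $V(q_j)\le(1-2c)q_j$. Applying (1) to $\phi(\sqrt{q_j}g)^2/q_j$ gives $q_{j+1}\le(1-c)q_j$, except with probability $2e^{-m^{1/3}}$. The state $0$ is absorbing.

If $q_j\ge1+c_0$, then $V(q_j)\ge(1+2c)q_j$. An average of $m$ independent copies of $X\ge0$ falls below $(1-a)\mathbb EX$ with probability at most $\exp(-ma^2(\mathbb EX)^2/2\mathbb EX^2)$. By condition 2, it follows that $q_{j+1}\ge(1+c)q_j$, except with probability $e^{-cm}$.

Summed over $H\le m$ layers, these failure probabilities are at most $e^{-p}$. For large $C_1$, enough layers remain after $j_*$ to give $q_H\ge10^4$ when $\beta>0$, and $q_H\le10^{-2}$ when $\beta<0$. ∎

**Theorem 1.** Let $f$ have a circuit with $s\ge1$ gates. Suppose $T\ge s$, $m\ge C(dT)^3$ and $C\le H\le m$. Then
$$\log\frac1{\pi(f)}\le\Lambda:=Cd\,\big(s^2\,m\eta^H+s^2d+T\big).$$
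Consequently, for every $D$ and $n\ge2$,
$$\mathrm{gen}_n(D)\le\mathrm{Opt}_n(D)\le \frac{C\Lambda}{n},$$
and $R(W)\le(\Lambda+\log(1/\delta))/n$ with probability at least $1-\delta$.

*Proof.* We may take a smallest circuit, so that $\log s\le Cd$. Order its gates topologically. With $+1$ denoting truth, a gate with inputs $a,a'$ computes $\operatorname{sign}(1-a-a')$. Take $p=C_2d$ with $C_2$ large, and let $\epsilon$ be as in Lemma 3.

Assign reading vectors to the constant $1$, to input $i$, and to gate $t$:
$$r_\circ=\frac{\sqrt2\,b_0}{\sqrt m},\qquad r_{x_i}=\frac{\sqrt{2d}\,A_0e_i}{\sqrt m},\qquad r_t=r_\circ-\frac{2b_t}{\sqrt m}.$$
Each has expected squared norm at most $Cd$.

Draw $W\sim\pi$ and move it as follows. If gate $t$ has input wires $a,a'$, add
$$\Delta_t=\epsilon\sqrt t\,(r_\circ-r_a-r_{a'})$$
to every row of $G_{t,1}$. Add $C_3\sqrt{dT}\,r_{\rm out}$ to $w$, where $r_{\rm out}$ reads the output wire. Call the resulting law $\pi'$.

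Given all $A_t$ and $b_t$, this is a translation of a standard Gaussian vector. Its relative entropy is therefore half the expected squared displacement:
$$\mathbb{KL}(\pi'\|\pi)\le C\sum_{t\le s}m\epsilon^2td+Cd\,T\,\mathbb E|r_{\rm out}|^2 .$$
We may assume that the output wire is a gate. Indeed, if $f$ is an input variable, one gate-like block with $\Delta_1=\epsilon\, r_{x_i}$ copies it, by the argument below. Then $\mathbb E|r_{\rm out}|^2\le C$, and
$$\mathbb{KL}(\pi'\|\pi)\le Cd\,(s^2m\eta^H+s^2d+T).\tag{3}$$

We claim that $\pi'\{f_W=f\}\ge1/2$. Lemma 2 applies under $\pi'$, because $\Delta_t$ depends only on $J_0,\dots,J_{t-1}$. Since $m\ge C(dT)^3$, its conclusion gives $|h_{t-1}(x)|=(1\pm0.01)\sqrt t$. It also shows that the inner products of $h_t(x)$ with $r_\circ$, $r_{x_i}$ and $r_j$, $j\le t$, are within $0.01$ of
$$1,\qquad x_i,\qquad 1-2\big(1+|v_j(x)|^2\big)^{-1/2},$$
respectively.

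Suppose that the wires preceding gate $t$ are read with error at most $0.03$. The shift adds $\beta=\langle\Delta_t,\mathsf N(h_{t-1}(x))\rangle$ to every first-layer pre-activation of block $t$. This number has the sign of the gate's value, and $\epsilon/2\le|\beta|\le4\epsilon$. The unshifted matrices of block $t$ are independent of the past. By Lemma 3, gate $t$ is also read with error at most $0.03$.

Over all gates and inputs, the failure probability is at most $e^{-p}+Cs2^de^{-p}\le0.1$. Finally, the unshifted $w$ satisfies $\max_x|\langle w,h_T(x)\rangle|\le C\sqrt{dT}$ with conditional probability at least $0.9$. For large $C_3$ the shift determines every output sign, which proves the claim.

Data processing for the event $\{f_W=f\}$ gives $\mathbb{KL}(\pi'\|\pi)\ge\frac12\log(1/\pi(f))-\log2$. The theorem follows from (3) and Lemma 1. ∎

**Remark 2.** Once $H\ge\log m/\log(1/\eta)$, the bound is independent of the width. For squared ReLU this requires $\frac12\log_2m$ layers per block. The decay cannot continue to zero. For $s\le2^d$, circuits of size $s$ have VC dimension $\Omega(s)$, so every learner has worst-case risk $\Omega(\min\{1,s/n\})$.

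## 5 Lower Bound via the Infinite-Width Limit

### 5.1 The Covariance Map

For a covariance matrix $K$, let $\Phi(K)_{xx'}=\mathbb E\,\phi(Z_x)\phi(Z_{x'})$ with $Z\sim N(0,K)$. For standard normals $g,g'$ of correlation $\rho$, define
$$\kappa(\rho)=\mathbb E\,\phi(g)\phi(g'),\qquad\omega(\rho)=\operatorname{Cov}\big(\phi(g)^2,\phi(g')^2\big),\qquad k(\rho)=\sum_{j\ge1}\eta^{j}\,\omega\big(\kappa^{\circ(j-1)}(\rho)\big).$$
By Hermite expansion, these are power series with nonnegative summable coefficients. We apply them to matrices entrywise.

We have $\kappa(1)=1$ and $\kappa'(1)=\mathbb E\phi'(g)^2>1$. To see the inequality, apply the Gaussian Poincaré inequality to the odd extensions of $\phi$ from the two half-lines. Equality would make $\phi$ linear on each half-line, and hence $\lambda=1$.

Thus $\kappa$ is the generating function of a supercritical branching process. It has a fixed point $\rho_*\in[0,1)$ with $0\le\kappa'(\rho_*)<1$, and $\kappa^{\circ j}(\rho)\to\rho_*$ whenever $|\rho|<1$ (Athreya and Ney, 1972, Chapter I).

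**Lemma 4.** There are continuous functions $Q$ on $\mathbb R$ and $\Gamma$ on $\mathbb R^2$, holomorphic near the origin, with the following properties.

1. $Q(0)=Q'(0)=1$ and $\Gamma(0,0)=\rho_*$.
2. For every real vector $u$, the matrix $\mathcal K(u)$ with diagonal entries $Q(u_x)$ and off-diagonal entries $\Gamma(u_x,u_{x'})$ is positive semidefinite, and $\Phi(\mathcal K(u))=\mathcal K(\lambda u)$.
3. $\Gamma$ is a positive semidefinite kernel, and $\Gamma(u,u)\le Q(u)$.

*Proof.* On $2\times2$ matrices, write $\Phi$ as
$$(q,q',z)\mapsto\big(V(q),V(q'),F(q,q',z)\big).$$
This map is holomorphic near $(1,1,\rho_*)$, because a nondegenerate Gaussian density is holomorphic in its covariance. Also $F(1,1,\cdot)=\kappa$. Hence there is a closed disc $\mathcal D$ about $\rho_*$ such that, for $q,q'$ near $1$, the maps $F(q,q',\cdot)$ are uniform contractions of $\mathcal D$ into a smaller concentric disc.

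Koenigs' linearization theorem (Milnor, 2006, §8) gives a function $Q$, holomorphic near $0$, with $Q(0)=Q'(0)=1$ and $V(Q(u))=Q(\lambda u)$. Let $\mathcal K_j(u)$ have diagonal entries $Q(\lambda^{-j}u_x)$ and off-diagonal entries $\rho_*$. Define
$$\mathcal K(u)=\lim_{j\to\infty}\Phi^{\circ j}(\mathcal K_j(u)).$$
For small complex $u$, the contraction property gives uniform convergence, and hence holomorphy. For any real $u$, the matrix $\mathcal K_j(u)$ is positive definite for large $j$, and the limit equals $\Phi^{\circ i}(\mathcal K(\lambda^{-i}u))$ for large $i$. This extends $Q$ to $\mathbb R$ and proves the first two assertions.

For the third, repeat each coordinate of $u$ a total of $N$ times, divide the coefficients of a quadratic form equally among the copies, and let $N\to\infty$. The diagonal contribution vanishes, so $\Gamma$ is positive semidefinite. Taking two equal coordinates gives $\Gamma(u,u)\le Q(u)$. ∎

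### 5.2 The Limit at Logarithmic Depth

The next lemma concerns the hidden layers of one block, which form a plain multilayer perceptron.

**Lemma 5.** Let $H\to\infty$ and $m\eta^H\to M\in(0,\infty]$. Feed a block a fixed finite number of unit vectors whose Gram matrix converges to $\rho$, where $|\rho_{xx'}|<1$ for $x\ne x'$. Then the Gram matrix at layer $H$ converges in law to $\mathcal K(u)$, with $u\sim N(0,k(\rho)/M)$.

*Proof.* Constants in this proof may depend on $M$ and on the number of vectors. Note that $\lambda^H/\sqrt m$ is bounded and $H=O(\log m)$.

Write the Gram matrices as $K_j=\Phi(K_{j-1})+E_j$. Let $U$ be the local inverse of $Q$. Choose a small closed interval $I$ about $1$ on which $U\circ V=\lambda U$ and the contraction property of Lemma 4 holds. Let $\nu$ be the first layer at which a diagonal entry leaves $I$. With all sums over $j\le\min(\nu,H)$, put
$$Z=\sqrt m\sum\lambda^{-j}|E_j|,\qquad\Sigma=\sum|E_j|,\qquad \hat u=\sum\lambda^{H-j}\operatorname{diag}E_j .$$
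On $\{j\le\nu\}$, the conditional second moment of $E_j$ is at most $C/m$. Thus $\mathbb EZ\le C$ and $\mathbb E\Sigma\to0$.

For fixed $j$, the law of large numbers gives $K_j\to\kappa^{\circ j}(\rho)$. The conditional central limit theorem shows that any fixed number of the vectors $\sqrt m\operatorname{diag}E_j$ converge jointly to independent normals with covariances $\omega(\kappa^{\circ(j-1)}(\rho))$. The terms of $\hat u$ beyond index $j$ contribute $O(\lambda^{-j})$ in mean. Hence $\hat u$ converges in law to $N(0,k(\rho)/M)$. It suffices to show that $K_H-\mathcal K(\hat u)\to0$ in probability.

Fix a large integer $\ell$, and work on the event $Z\le\lambda^{\ell/2}$. Let $q_j$ be a diagonal entry of $K_j$, and let $e_j$ be the corresponding entry of $E_j$. For $j\le\min(\nu,H-\ell)$, we have $|e_j|\le C\lambda^{-\ell/2}$ and
$$U(q_j)=\lambda U(q_{j-1})+e_j\big(1+O(|q_{j-1}-1|+|e_j|)\big).\tag{4}$$
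Summing (4) gives $|U(q_j)|\le C\lambda^jZ/\sqrt m\le C\lambda^{-\ell/2}$. Therefore $\nu>H-\ell$. Substituting the first of these bounds into (4) and summing again gives
$$\max_{j\le H-\ell}\big|U(q_j)-\lambda^{j-H}\hat u_x\big|\le C(1+Z)\Sigma\to0 .$$
So the diagonals of $K_j$ and $\mathcal K(\lambda^{j-H}\hat u)$ agree up to $o(1)$, uniformly in $j\le H-\ell$.

After a fixed number of layers, every off-diagonal entry of $K_j$ lies in $\mathcal D$ with probability tending to one. From then until layer $H-\ell$, it follows the same contracting recursion as the corresponding entry of $\mathcal K(\lambda^{j-H}\hat u)$, up to errors that are uniformly $o(1)$. Since $H\to\infty$,
$$K_{H-\ell}-\mathcal K(\lambda^{-\ell}\hat u)\to0 .$$
The law of large numbers, continuity of $\Phi$ and Lemma 4 carry this through the last $\ell$ layers. The excluded event has probability at most $C\lambda^{-\ell/2}$, and $\ell$ is arbitrary. ∎

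To state the limit of the whole network, define
$$\Psi(u,u')=\frac{1+\Gamma(u,u')}{\sqrt{(1+Q(u))(1+Q(u'))}},\qquad\rho_0(x,x')=\frac12\Big(1+\frac{\langle x,x'\rangle}d\Big).$$

**Theorem 2.** Fix $d$ and $T$. Let $H\to\infty$ and $m\eta^H\to M\in(0,\infty]$. Under the prior, $f_W$ converges in law to $\operatorname{sign}\xi_{T+1}$, defined as follows. For $t=1,\dots,T$, given the past, draw $\xi_t\sim N(0,k(\rho_{t-1}))$ and set $u_t=\xi_t/\sqrt M$. Put $\rho_t(x,x)=1$ and
$$\rho_t(x,x')=\frac1{t+1}\Big(\rho_0(x,x')+\sum_{i=1}^t\Psi\big(u_i(x),u_i(x')\big)\Big)\qquad(x\ne x').$$
Finally, draw $\xi_{T+1}\sim N(0,\rho_T)$.

*Proof.* By Lemma 2 with $p=\log m$, the Gram matrix of $\mathsf N(h_t)$ is the average of those of $y_0,\dots,y_t$, up to $o(1)$. The Gram matrix of $y_0$ is $\rho_0$. Since $|\Psi|\le1$ and $0\le\rho_0<1$ off the diagonal, every $\rho_t$ satisfies the hypothesis of Lemma 5.

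Given the past, the law of the Gram matrix of $v_t$ depends only on that of $\mathsf N(h_{t-1})$. Lemma 5 holds along every convergent sequence of such matrices. Induction on $t$ therefore gives joint convergence to $(\rho_t)_{t\le T}$.

The vector $\langle w,\mathsf N(h_T(\cdot))\rangle$ is conditionally Gaussian, so it converges in law to $\xi_{T+1}$. Each coordinate of the limit is standard normal, so the signs converge as well. ∎

### 5.3 A Lower Bound for Parity

Let $\chi(x)=\prod_ix_i$.

**Lemma 6 (Aspnes et al., 1994).** A real polynomial $P$ of degree at most $L\ge1$ satisfies $\chi P\le0$ on at least a fraction $\frac12-CL/\sqrt d$ of the cube.

*Proof.* Suppose this set has fewer than $\sum_{i<(d-L)/2}\binom di$ points. Then a nonzero multilinear polynomial $P_1$ of degree below $(d-L)/2$ vanishes on it. This gives $\mathbb E[\chi PP_1^2]>0$, which is impossible because $\deg(PP_1^2)<d$. The binomial sum has the stated size. ∎

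**Theorem 3.** For all $d,T$ there is $H_0(d,T)$ with the following property. Suppose
$$H\ge H_0(d,T),\qquad\log(2nT)\le c\,d^{1/4},\qquad m\eta^H\ge Cn\log^2(2T).$$
Then, for every training set with at most $n$ distinct inputs labeled by $\chi$, the random interpolator has expected error at least $1/5$ under the uniform distribution.

*Proof.* We prove the bound $0.23$ for the limit in Theorem 2, for every $M\in[Cn\log^2(2T),\infty]$. We also show that this limit fits the sample with positive probability. This suffices. A sequence of counterexamples with $H\to\infty$ would have a subsequence along which $n$ and the training set are fixed and $m\eta^H$ converges in $(0,\infty]$. Its posterior errors would converge to that of the limit.

Let $X$ be the set of training inputs.

*Step 1: Features.* By Lemma 4, $\Psi$ is a positive semidefinite kernel. Write $\Psi(u,u')=\langle\psi(u),\psi(u')\rangle$ in a real Hilbert space, with $\|\psi(u)\|\le1$.

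The Taylor coefficients of $\psi$ at $0$ have the Taylor coefficients of $\Psi$ as their Gram matrix. By Cauchy's estimates, $\psi$ extends holomorphically near $0$, with values in the complexified space. Since $\Psi(0,0)=(1+\rho_*)/2<1$, there are constants $r>0$ and $\gamma<1$ such that $\psi$ is Lipschitz and $\|\psi\|^2\le\gamma$ on the complex disc $|u|\le2r$. Put
$$a_t(x)=\frac{\big(y_0(x),\psi(u_1(x)),\dots,\psi(u_t(x))\big)}{\sqrt{t+1}}.$$
Then
$$\rho_t=\operatorname{Gram}(a_t)+\operatorname{diag}\big(1-\|a_t\|^2\big).\tag{5}$$
If $t\ge1$ and $|u_i(x)|\le2r$ for all $i\le t$, then $\|a_t(x)\|^2\le(1+\gamma)/2$.

*Step 2: The posterior on the training inputs.* With prior probability at least $1/2$, we have $|u_t(x)|\le r$ for all $x\in X$ and $t\le T$. On this event, (5) gives $\rho_T|_X\succeq cI$. The determinant of this matrix is at most one, because its diagonal entries are one. Comparing Gaussian densities shows that every orthant has probability at least $(\sqrt c/2)^n$. Thus the prior probability of fitting the sample is at least $e^{-Cn}$.

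Let $k_t=k$ for $t\le T$, and let $k_{T+1}$ be the identity. Put
$$K_t=k_t(\rho_{t-1})|_X,\qquad\alpha_t=K_t^{+}\,\xi_t|_X,$$
where $K_t^+$ is the pseudoinverse. Under the prior, $\alpha_t^\top K_t\alpha_t$ is conditionally chi-square with at most $n$ degrees of freedom. It exceeds $B$ with probability at most $2^{n/2}e^{-B/4}$. Hence, with posterior probability at least $0.999$,
$$\alpha_t^\top K_t\alpha_t\le B:=Cn\log(2T)\qquad\text{for all }t\le T+1.\tag{6}$$
Fix training values $(\xi_t|_X)_t$ satisfying (6). Taking the constant in the hypothesis large makes $B\log(2T)/M$ as small as we wish.

*Step 3: A test input.* The training values evolve without reference to any other input. For $x\notin X$, Gaussian conditioning therefore gives
$$\xi_t(x)=\mu_t(a_{t-1}(x))+\sigma_t\zeta_t,\qquad\mu_t(a)=\sum_{x'\in X}\alpha_{t,x'}\,k_t\big(\langle a_{t-1}(x'),a\rangle\big).\tag{7}$$
The $\zeta_t$ are independent standard normals, also independent of the training values. Thus (7) holds under the posterior. Each $\sigma_t\le C$ is determined by the training values and by $\zeta_1,\dots,\zeta_{t-1}$. By (5), $\sigma_{T+1}^2\ge1-\|a_T(x)\|^2$.

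Write $k_t(z)=\sum_jk_{t,j}z^j$ and $\theta_{t,j}=\sum_{x'\in X}\alpha_{t,x'}a_{t-1}(x')^{\otimes j}$. Then
$$\mu_t(a)=\sum_jk_{t,j}\langle\theta_{t,j},a^{\otimes j}\rangle,\qquad\sum_jk_{t,j}\|\theta_{t,j}\|^2\le\alpha_t^\top K_t\alpha_t\le B .$$
The first inequality holds because $K_t$ and $k_t(\operatorname{Gram}(a_{t-1}))|_X$ differ by a nonnegative diagonal matrix. Cauchy–Schwarz now gives
$$\sum_jk_{t,j}\|\theta_{t,j}\|\le C\sqrt B.\tag{8}$$
Extend the inner product bilinearly. By (8), $\mu_t$ is holomorphic and bounded by $C\sqrt B$ on the complex unit ball. It is $C\sqrt B$-Lipschitz on the ball $\|a\|^2\le(1+\gamma)/2$.

*Step 4: A polynomial approximation.* Let $L=\lceil C\log(2B)\rceil$, and let $\tilde\mu_1$ be the part of $\mu_1$ of degree at most $L$. The kernel $\sum_{j>L}k_{1,j}\rho_0^j$ has nonnegative entries and constant row sums. Its operator norm on $L^2$ of the uniform measure is therefore at most $k(1)\,\mathbb E_{x,x'}\rho_0^L$. By Hoeffding's inequality,
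$$\mathbb E_x\big[(\mu_1-\tilde\mu_1)(y_0(x))^2\big]\le CB\big((3/4)^L+e^{-d/8}\big)\le0.001 .$$
Call $x$ *regular* if $x\notin X$ and $|(\mu_1-\tilde\mu_1)(y_0(x))|\le1$. All but a fraction $0.002$ of the inputs are regular.

For $y\in\mathbb C^{d+1}$ with $|y|\le1+1/L$, define a noiseless version of (7):
$$\tilde u_1=\frac{\tilde\mu_1(y)}{\sqrt M},\qquad\tilde a_t=\frac{(y,\psi(\tilde u_1),\dots,\psi(\tilde u_t))}{\sqrt{t+1}},\qquad\tilde u_{t+1}=\frac{\mu_{t+1}(\tilde a_t)}{\sqrt M}.$$
By (8) and $(1+1/L)^L\le e$, induction gives
$$|\tilde u_t|\le C\sqrt{B/M}\le r,\qquad\|\tilde a_t\|^2\le\frac{(1+1/L)^2+t\gamma}{t+1}<1\qquad(t\ge1).$$
Thus $\Theta(y)=\mu_{T+1}(\tilde a_T(y))$ is holomorphic and bounded by $C\sqrt B$ on this ball. It is real at real points.

Fix a small constant $c_1>0$. Apply Cauchy's estimates along complex lines through the origin. The Taylor polynomial $P$ of $\Theta$ of degree $L'=\lceil CL^2\rceil$ satisfies, on the unit sphere,
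$$|P-\Theta|\le C\sqrt B\,L\,(1+1/L)^{-L'}\le c_1 .$$

*Step 5: The error.* Fix a regular $x$, and evaluate the noiseless recursion at $y_0(x)$. With probability at least $0.999$, we have $\max_{t\le T}|\zeta_t|\le C\sqrt{\log(2T)}$. On this event, (7) and the Lipschitz bounds give
$$|u_t(x)-\tilde u_t|\le C\sqrt{\frac{\log(2T)}M}+C\sqrt{\frac BM}\,\max_{i<t}|u_i(x)-\tilde u_i|,$$
as long as the earlier differences are at most $r$. By induction, all the differences are at most $2C\sqrt{\log(2T)/M}\le r$. Consequently,
$$\big|\mu_{T+1}(a_T(x))-P(y_0(x))\big|\le C\sqrt{B\log(2T)/M}+c_1\le2c_1,\qquad\sigma_{T+1}^2\ge\frac{1-\gamma}2 .$$

If $\chi(x)P(y_0(x))\le0$ and $c_1$ is small enough, the prediction at $x$ is therefore wrong with probability at least $0.49$. The map $y_0$ is affine in $x$, and the hypothesis on $nT$ makes $L'/\sqrt d$ small. By Lemma 6, at least a fraction $0.49$ of the inputs satisfy $\chi(x)P(y_0(x))\le0$. The expected error is at least
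$$0.999\,(0.49-0.002)\,0.49>0.23 .\qquad∎$$

## 6 Application: The Exponential Law in Deep Learning

We now combine the two bounds.

**Theorem 4.** Let $d\ge C$ and $T=5d$, and let the target be parity. There is $H_1(d)$ such that, whenever
$$H\ge H_1(d)\qquad\text{and}\qquad d\le m\eta^H\le\exp(c\,d^{1/4}),$$
we have, for every $n\ge2$,
$$c\,\min\Big\{1,\ \frac{m\,\eta^H}{n\log^2d}\Big\}\ \le\ \sup_D\mathrm{gen}_n(D)\ \le\ \sup_D\mathrm{Opt}_n(D)\ \le\ Cd^3\,\frac{m\,\eta^H}{n}.$$

*Proof.* Parity has a circuit with at most $5d$ gates. Since $m\ge\eta^{-H}$, the hypotheses of Theorem 1 hold when $H_1(d)$ is large. This gives the upper bounds.

For the lower bound, let $n_0=\lfloor c'\,m\eta^H/\log^2d\rfloor$ with $c'$ small. Then $n_0\ge2$, and Theorem 3 applies to training sets with at most $n_0$ distinct inputs. Put $a=\min\{1,n_0/(4n)\}$. Let $D$ be uniform with probability $a$ and equal to a fixed point otherwise.

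By Markov's inequality, with probability at least $1/2$ there are at most $n_0/2$ draws from the uniform component. The sample then has at most $n_0$ distinct inputs, so its expected risk is at least $a/5$. Hence $\mathrm{gen}_n(D)\ge a/10$. ∎

Fix a large width and increase $H$ through the range of Theorem 4. The quantity $m\eta^H$ falls by a factor $\exp(cd^{1/4})/d$. For $n\ge m\eta^H$, the two bounds differ by only $O(d^3\log^2d)$. Thus $\eta=V'(1)^{-2}$ is the exact exponential rate.

Theorems 1 and 3 also locate the transition. Take $T$ polynomial in $d$ with $T\ge5d$, and consider large widths and depths $H_0\le H\le m$. Polynomially many examples suffice for all circuits of size at most $T$ exactly when
$$H\ge\frac{\log m}{\log(1/\eta)}-O(\log d).$$

## 7 Conclusions and Future Remarks

For random interpolating residual networks with expanding activations, one more layer per block has the same effect on our bounds as multiplying the width by $\eta$. This establishes, for a specific learner and with a matching lower bound, the kind of exponential benefit of depth proposed by Zhang, Liu and Tao. Several questions remain.

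- *Finite Widths.* The upper bound is non-asymptotic. The threshold $H_0(d,T)$ in the lower bound comes from compactness, and we have no explicit estimate for it.
- *Other Architectures.* The proofs use the exact scaling $V(1)=1$ and normalization at the ends of a block but not inside it. The learning guarantee also uses skip connections. Lemma 5 applies to a plain multilayer perceptron, but we do not know which targets such a network learns at logarithmic depth.
- *Algorithm Design.* Our results concern sample complexity. Under standard cryptographic assumptions, no efficient algorithm learns all small circuits. It remains open whether gradient methods can exploit the same amplification on more restricted targets.
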